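# The Exact Deterministic Competitive Ratio of Removable Online Unweighted Knapsack with Upper Bounded Item Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the removable online unweighted knapsack problem, items are presented one at a time, packed items may later be discarded, and the aim is to fill a knapsack of capacity 1 as much as possible. Gourvès and Pagourtzis studied the best deterministic competitive ratio $\rho(u)$ when every item is known to have size at most $u$. Below $u=2-\sqrt2$, their lower and upper bounds agree only at isolated points. We determine $\rho(u)$ for every $u\in(0,1]$, by means of a new algorithm and a matching family of instances. For example, $\rho(1/2)\approx0.7202$ is the positive root of $9r^3+r^2-4r-1$, whereas the earlier bounds were about $0.7071$ and $0.7676$.

**Keywords:** Online Algorithms · Knapsack · Removable items · Competitive analysis.

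## 1 Introduction

An online algorithm for the knapsack problem must decide on each item without seeing those that follow. If its decisions are final, no deterministic algorithm guarantees a positive fraction of the optimum, even when the worth of an item is simply its size. Iwama and Taketomi [9] showed that the picture changes when packed items may be thrown away. The best deterministic guarantee is then exactly
$$t=\frac{\sqrt5-1}{2}\approx0.618 .$$

The instances that force this ratio contain items larger than half of the knapsack. Gourvès and Pagourtzis [7] therefore asked what can be guaranteed when an upper bound $u$ on the sizes is known. They gave lower and upper bounds, and left open the problem of closing the gap for all $u$. This article solves that problem. In general, neither of the two earlier bounds is the true value.

**Setting and contribution.** The capacity is 1 and every item has a size in $(0,u]$, where $u\le1$ is known in advance. We identify an item with its size, so sets of items are multisets, and $v(S)$ denotes the total size of $S$. When an item $o$ arrives, the algorithm replaces its solution $S$ by a subset of $S\cup\{o\}$ of value at most 1. Discarded items are lost, and the input may end after any round. An algorithm is *$r$-competitive* if its value is always at least $r$ times the offline optimum. We write $\rho(u)$ for the best such $r$. All our results concern deterministic algorithms.

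Let $k$ be the integer such that $u\in(\frac1{k+1},\frac1k]$, and put
$$g=\frac{1-u}{ku},\qquad \gamma_k=\frac{k-2+\sqrt{k^2+4}}{2k}.$$
For $k\ge2$, the results of [7] amount to
$$\min\{\gamma_{k+1},\max\{g,\gamma_k\}\}\ \le\ \rho(u)\ \le\ \min\{\gamma_{k+2},\max\{g,\gamma_{k+1}\}\}.\tag{1}$$
For $k=1$ the lower bound is the same, and the upper bound is $\min\{3/4,\max\{g,t\}\}$. These bounds coincide when $u\ge2-\sqrt2$, and at one point of each interval $(\frac1{k+1},\frac1k]$ with $k\ge2$.

In Section 2 we show that a ratio $r\in(\frac12,1)$ is achievable if and only if certain systems of linear inequalities have no solution. In Section 3 we solve these systems and obtain, for all $u\in(0,1]$,
$$\rho(u)=\min\{r_{k+1},\max\{g,\sigma_k(u)\}\}.\tag{2}$$
Here $\sigma_k(u)$ and $r_k=\sigma_k(1)$ are roots of equations built from an explicit recurrence. The graph of $\rho$ consists of plateaus of height $r_k$, arcs of the hyperbolas $g$, and transitions between them. We prove that $\gamma_k<r_k<\gamma_{k+1}$ for all $k\ge2$, and that
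$$r_k=\gamma_k+k^{-4}+O(k^{-5}).$$
By comparison, the gap $\gamma_{k+1}-\gamma_k$ left by (1) is of order $k^{-2}$. Corollary 2 lists all the pieces of $\rho$ for $u>1/3$.

**Related work.** Online knapsack goes back to the stochastic analysis of Marchetti-Spaccamela and Vercellis [11]. Removal was introduced in [9]. When values are unrelated to sizes, removal alone gives no positive deterministic guarantee [10], but Babaioff et al. [1] obtain one for items of size at most $u<1/2$. Randomized algorithms with removal are studied in [8, 4, 6], advice in [2], and the possibility of taking back discarded items, called recourse, in [3].

The closest work is [7], whose algorithm we extend. From [7, 9] we take the treatment of small items, the rule of stopping once the value reaches $r$, and the idea of keeping the smallest of the other items so that one more may fit. Our instances use two devices from the same papers: repeating an item that the algorithm refuses, and presenting a slightly reduced copy of an earlier item.

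Recently, Fotakis, Gourvès, Pagourtzis and Patsilinakos [5] combined size bounds with recourse, and also treated the case where $u$ is unknown. For the present model they quote the bounds of [7]. One of their recourse algorithms keeps both the smallest and the largest items seen, in nearly equal numbers. Ours also keeps items from both ends, but it uses no recourse, and it selects the larger ones once and for all, in a number that depends on the input.

## 2 Achievable ratios for upper bounded item size

Fix $u\in(0,1]$ and a target ratio $r\in(\frac12,1)$. Let $\delta=1-r$ and $\lambda=1/r$. For a vector $a=(a_1\le\dots\le a_n)$ with $n\ge2$, define
$$B_i(a)=(i+1)(a_i+a_1-\delta)+\sum_{h=i+2}^n a_h\quad(2\le i<n),$$
$$B_n(a)=(n-1)\min\{u,\ a_n+a_1-\delta\}.$$

**Definition 1.** *A* weak $(r,u)$-trap of order $n$ *is a vector $a$ with $\delta<a_1\le\dots\le a_n$ and $\sum_h a_h=1$ that satisfies*
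$$1-a_i<r\,B_i(a)\tag{$T_i$}$$
*for all $i\in\{2,\dots,n\}$. It is an* $(r,u)$-trap *if moreover $a_n\le u$.*

To interpret this, imagine that the items $a_1,\dots,a_n$ barely exceed the capacity and that the algorithm gives up $a_i$. Its value is about $1-a_i$. A later item of size between $a_i$ and $a_i+a_1-\delta$ is too big to be added, and too small to bring the value to $r$ by an exchange. The quantity $B_i(a)$ measures what the optimum can build with such items.

**Theorem 1.** *Let $u\in(0,1]$ and $r\in(\frac12,1)$. A deterministic $r$-competitive algorithm for items of size at most $u$ exists if and only if there is no $(r,u)$-trap.*

The two directions are proved in Sections 2.1 and 2.2. We first record some properties of traps.

A trap, or a weak trap, remains one when $r$ or $u$ increases. Its order satisfies $n\delta<1$. Write $x_h=a_h-\delta$ and $X_h=x_1+\dots+x_h$. If $a$ has sum 1 and $2\le i<n$, then $B_i(a)=1-X_{i+1}+(i+1)(x_i+x_1)$ and $1-a_i=r-x_i$. Hence $(T_i)$ is equivalent to
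$$X_{i+1}<(i+1+\lambda)x_i+(i+1)x_1.\tag{3}$$
Finally, $(T_n)$ and $a_n\le u$ imply
$$1-u<r(n-1)u,\tag{4}$$
and (4) implies $u>1/n$.

**Lemma 1.** *(a) A trap of order $n$ exists if and only if (4) holds and a weak trap of order $n$ exists. In that case some trap of order $n$ has $a_n<u$.*

*(b) If $n\ge3$, $r\ge\frac n{n+1}$ and (4) holds, then a trap of order $n$ exists.*

*Proof.* (a) Necessity was noted above. Suppose that (4) holds, and move a weak trap along the segment towards $(\frac1n,\dots,\frac1n)$. The ordering, the sum, the condition $a_1>\delta$ and the inequalities (3) hold at both ends, hence on the whole segment. If $a_n>u$, we stop when $a_n=u$, which is possible since $u>1/n$. At that point $(T_n)$ is exactly (4), so we have a trap. If a trap has $a_n=u$, a further small move gives $a_n<u$ and preserves the strict inequality $(T_n)$.

(b) Take $x_h$ proportional to $3^h$, with sum $K=1-n\delta>0$. Inequality (3) holds for $i=2$ because $X_3=13x_1$ and the right side is at least $15x_1$. It holds for $i\ge3$ because $X_{i+1}<\frac92x_i$. Moreover, $a_n>\delta+\frac23K\ge\frac5{3(n+1)}$, so
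$$\bigl(1+r(n-1)\bigr)a_n>\frac{5(n^2+1)}{3(n+1)^2}>1.\tag{5}$$
By (4) and (5), both $u$ and $a_n$ exceed $1/(1+r(n-1))$. This gives $(T_n)$, and part (a) applies. □

### 2.1 Lower bounds on the competitive ratio

**Theorem 2.** *If there is no $(r,u)$-trap, then there is a deterministic $r$-competitive algorithm.*

For $r\le t$ we can use the algorithm of [9], which is $t$-competitive for arbitrary sizes in $(0,1]$. In the rest of this subsection, we assume that $r>t$ and that no trap exists.

**Lemma 2.** *Either $u\le2\delta$, or else $r<0.73$ and $2\delta<u\le\frac1{1+r}$.*

*Proof.* Suppose first that $u\in(\frac1{k+1},\frac1k]$ with $k\ge2$. If $r\ge\frac{k+2}{k+3}$, then $1-u<r<r(k+1)u$, and Lemma 1(b) gives a trap of order $k+2$. Thus $\delta>\frac1{k+3}$, which yields $2\delta>\frac1k\ge u$ when $k\ge3$. If $k=2$ and $u>2\delta$, then $u>\frac25$ and $r>\frac34$. Hence $1-u<2ru$, and Lemma 1(b) gives a trap of order 3. So $u\le2\delta$ whenever $u\le\frac12$.

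Now let $u>\frac12$. The vector $(0.3,0.3,0.4)$ is a $(0.73,u)$-trap, since $0.7<0.73\cdot0.99$ and $0.6<0.73\cdot0.86$. Therefore $r<0.73$. As $r>t$, we have $r>\frac1{1+r}$. If also $u>\frac1{1+r}$, then $(1-y,y)$ is a trap for any $y$ with $\frac1{1+r}<y<\min\{u,r\}$. So $u\le\frac1{1+r}$. □

An item is *small* if its size is at most $\delta$, and *large* otherwise. An algorithm *stops* when it rejects all further items. Stopping with a value in $[r,1]$ secures the ratio $r$. The following reduction is standard (cf. [9, 7, 5]).

**Lemma 3.** *If the ratio $r$ is achievable on inputs made of large items, then it is achievable on all inputs.*

*Proof.* Run the given algorithm on the large items, and keep all the small items in addition. If the total ever exceeds 1, discard small items one by one until it does not. The value is then in $[r,1]$, and we stop. Otherwise, let $s$ be the total size of the small items and $O$ the optimum for the large ones. Our value is at least $s+rO$, while the optimum is at most $s+O$. □

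From now on all items are large. We begin with the main case $u\le2\delta$, which is handled by Algorithm 1. Its new feature is that some items become *anchors*, which are not discarded unless the algorithm stops. All other items, whether packed or not, are called *free*.

**Algorithm 1** (large items, $u\le2\delta$)

```
 1: S ← ∅
 2: while a new item o arrives do
 3:    Q ← S ∪ {o}
 4:    if v(Q) ≤ 1 then
 5:       S ← Q; stop if v(S) ≥ r
 6:    else if v(Q) − min Q ≥ r then
 7:       S ← Q without a smallest item; stop
 8:    else
 9:       if this line is reached for the first time, choose the anchors
10:       S ← Q without a largest free item
11:    end if
12: end while
```

Every round that does not stop ends with $v(S)<r$. At line 7 the new value is therefore less than $r+u-\delta\le1$. Thus the solution is always feasible, and the algorithm stops only with a value in $[r,1]$.

When line 9 is first reached, $Q$ consists of all items seen so far, say $a_1\le\dots\le a_n$. Write $v(Q)=1+\eta$. Since the tests of lines 4 and 6 have failed,
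$$0<\eta<a_1-\delta=x_1.\tag{6}$$
The anchors are $a_{i+1},\dots,a_n$, where $i\in\{2,\dots,n\}$ is given by the first applicable rule below. There are no anchors if $i=n$.

- **(A)** If (4) fails, take $i=n$.
- **(B)** If $a_{h+1}-a_h<\eta$ for all $h<n$, take $i=n$.
- **(C)** Let $j$ be the least index with $a_{j+1}-a_j\ge\eta$. Obtain $a'$ from $a$ by subtracting $\eta$ from $a_{j+1}$. Then $\delta<a'_1\le\dots\le a'_n\le u$ and $\sum_h a'_h=1$. Since $a'$ is not a trap, it violates $(T_i)$ for some $i$. Take such an $i$.

**Lemma 4.** *Consider the end of the round in which the anchors are chosen, or of any later round, and suppose that the algorithm has not stopped. Then $S$ consists of the anchors and the $i-1$ smallest free items seen so far, say $e_1\le\dots\le e_{i-1}$. With $f=1-v(S)$, the following hold.*

*(i) The anchors together with any $i$ free items exceed the capacity. Moreover, $f<a_i$ and $e_h\le a_h$ for all $h<i$.*

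*(ii) Every free item seen so far is smaller than $f+e_1-\delta$.*

*(iii) If $a_i-a_{i-1}\ge\eta$, then $f=a_i-\eta$.*

*Proof.* In the first of these rounds, $a_i$ is discarded and $f=a_i-\eta$. All claims then follow from (6).

Suppose that they hold when an item $o$ arrives, and that the algorithm does not stop. By (i), $v(Q)>1-u+\delta\ge r$. So line 5 would stop, and line 10 must be the one executed. In particular, $S$ keeps the stated form. The $i$ smallest free items are either the same as before, or are the former $e_1,\dots,e_{i-1}$ together with $o$. In both cases they do not fit with the anchors. Hence $f$ is less than the $i$-th smallest free item. Since $a_1,\dots,a_i$ are free, (i) follows.

With the values of $S$, $f$ and $e_1$ taken before the round, we have $v(S)+o-e_1\le v(Q)-\min Q<r$. This says that $o<f+e_1-\delta$. Furthermore, $f+e_1-\delta=r-(v(S)-e_1)$ cannot decrease during the round, because none of $e_2,\dots,e_{i-1}$ increases. This proves (ii).

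Under the hypothesis of (iii), we have $o>f=a_i-\eta\ge a_{i-1}\ge e_{i-1}$. So $o$ is rejected and $f$ is unchanged. □

*Proof of Theorem 2 when $u\le2\delta$.* As long as it has neither stopped nor chosen the anchors, Algorithm 1 holds every item. It remains to consider the rounds covered by Lemma 4. Let $\mathrm{OPT}$ be the current optimum.

**Rule (A).** By Lemma 4(i), a feasible set has at most $n-1$ items. Thus $v(S)>1-u\ge r(n-1)u\ge r\,\mathrm{OPT}$.

**Rule (B).** Let $a'$ be the vector $(e_1,\dots,e_{n-1},f)$ sorted increasingly, and define $x'_h$ and $X'_h$ accordingly. Its sum is 1. By Lemma 4(i), $a'_h\le a_h$ for all $h$, and these differences add up to $\eta$. With (6) this gives $a'_1>\delta$ and, for $2\le h<n$,
$$x'_{h+1}<x'_h+2\eta,\qquad x'_1+x'_h\ge2x_1-\eta>\eta .$$
Consequently,
$$X'_{h+1}<x'_1+hx'_h+2\eta<3x'_1+(h+2)x'_h ,$$
so $a'$ satisfies (3) for all these $h$. Since $a'$ is not a trap, it violates $(T_n)$.

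We have $a'_n\ge f$ and $a'_n+a'_1\ge f+e_1$. Parts (i) and (ii) of Lemma 4 therefore give $\mathrm{OPT}\le B_n(a')$, and
$$v(S)=1-f\ge1-a'_n\ge rB_n(a')\ge r\,\mathrm{OPT}.$$

**Rule (C).** Let $a'$ be the vector defined in the rule. For $2\le h<j$ we have $x'_{h+1}<x'_h+\eta<x'_h+x'_1$. Thus $X'_{h+1}<(h+1)x'_h+x'_1$, and $a'$ satisfies $(T_h)$. It follows that $i\ge j$, and so $a'_h=a_h$ for all $h\ge i+2$.

Next, $f\le a'_i$. This follows from Lemma 4(iii) if $i=j+1$, and from Lemma 4(i) otherwise. Since $e_1\le a_1=a'_1$, every free item is smaller than
$$\zeta=a'_i+a'_1-\delta .$$
As $v(S)\ge1-a'_i\ge rB_i(a')$, it suffices to prove $\mathrm{OPT}\le B_i(a')$. For $i=n$ this holds because a feasible set has at most $n-1$ items, each of size at most $\min\{u,\zeta\}$.

Let $i<n$. Then $n\ge3$ and (4) holds, so Lemma 1(b) forces $\delta>\frac1{n+1}$. A feasible set therefore has at most $n$ items. The failure of (3) gives
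$$(i+1)x'_{i+1}\ge X'_{i+1}\ge(i+1)(x'_i+x'_1),$$
so every anchor has size at least $\zeta$. Hence a feasible set that omits an anchor has value at most
$$\sum_{h\ge i+2}a_h+(i+1)\zeta=B_i(a').$$
A feasible set that contains all the anchors has at most $i-1$ free items, by Lemma 4(i). Its value is at most $\sum_{h\ge i+1}a_h+(i-1)\zeta$. This too is at most $B_i(a')$, because $a_{i+1}\le u\le2\delta\le2\zeta$. □

*Proof of Theorem 2 when $u>2\delta$.* Put $w=u-\delta$. By Lemma 2,
$$3\delta>r,\qquad4\delta>1,\qquad w\le\frac{r^2}{1+r}<0.31,\qquad u<2w<0.62 .$$
We pack the first item, and distinguish two cases when the second arrives.

*The first two items fit together.* We pack both and stop if their value is at least $r$. Otherwise each is smaller than $r-\delta<2\delta$. There is no $(r,2\delta)$-trap, so we may follow Algorithm 1 with size bound $2\delta$ until an item $o>2\delta$ arrives. If it has not stopped by then, it holds at least two items of total size below $r$. The smallest one, $e$, lies in $(\delta,r/2)$. We stop with $\{e,o\}$, whose value satisfies $r<3\delta<e+o<r/2+u<1$.

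*The first two items do not fit together.* We keep only the smallest item seen, denoted by $y$, for as long as each new item fails to fit with the one held. Call the items of this stage *early*. No two early items fit together, so $y>1-u\ge ru$, and the ratio $r$ is maintained.

The first item that fits with $y$, and all items after it, are *late*. We pack the first late item, and stop if the value reaches $r$. Otherwise we maintain a solution $\{y,e\}$ with $y+e<r$, where $e$ is the smallest late item. Note that $e<r-y<w$ and $y<r-\delta$. A new item $o$ is treated by the first applicable rule:

1. If $y+e+o\le1$, stop with $\{y,e,o\}$, whose value exceeds $3\delta>r$.
2. If $r\le y+o\le1$, stop with $\{y,o\}$.
3. If $y+o>1$, stop with $\{e,o\}$. Here $o>2\delta$, so $r<3\delta<e+o<w+u<1$.
4. Otherwise $y+o<r$. Keep $y$ and the smaller of $e$ and $o$.

Suppose that we have not stopped. Then every late item is smaller than $w$, and no two late items fit with $y$. A feasible set containing an early item therefore has value at most $u+w<3w$. Any other feasible set has at most three items, and value at most $3w$. Our value exceeds $1-u+\delta=1-w$, and
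$$\frac{1-w}{3w}>\frac{0.69}{0.93}>0.73>r.\qquad\square$$

### 2.2 Upper bounds on the competitive ratio

Suppose now that an $(r,u)$-trap $a$ exists. By Lemma 1(a), we may assume $a_n<u$. Call an index $i$ *last* if $i=n$ or $a_i<a_{i+1}$. We first prepare the items to be used against an algorithm that discards $a_i$.

**Lemma 5.** *For every last index $i\ge2$, there are a size $z_i$ and a set $F_i$, made of some of the items of $a$ and at most $n$ copies of $z_i$, such that*
$$a_i<z_i<\min\{u,\ a_i+a_1-\delta\}\qquad\text{and}\qquad\frac{1-a_i}{r}<v(F_i)<1 .$$

*Proof.* Let $\zeta=a_i+a_1-\delta$ and $\theta=(1-a_i)/r<1$. We build a sequence of sets.

If $i<n$, take $z_i>a_i$ slightly below $\min\{a_{i+1},\zeta\}$. The first set is $a$ with $a_{i+1}$ replaced by $z_i$. We then replace $a_1,\dots,a_i$ by copies of $z_i$, one at a time. The value of the final set is arbitrarily close to $B_i(a)$ if $\zeta\le a_{i+1}$, and to a number at least 1 otherwise.

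If $i=n$, take $z_n>a_n$ slightly below $\min\{u,\zeta\}$. The first set is $\{a_1,\dots,a_{n-1}\}$, and we replace its items by copies of $z_n$, one at a time. The value of the final set is arbitrarily close to $B_n(a)$.

In both cases the first set has value below 1 and, by $(T_i)$, we can choose $z_i$ so that the final set has value above $\theta$. Each replacement adds less than $\zeta-a_1=a_i-\delta$, and $a_i-\delta<\lambda(a_i-\delta)=1-\theta$. So the earliest set of value above $\theta$ has value below 1. We take it as $F_i$. □

Choose $\eta>0$ so small that $\eta<a_1-\delta$, $a_n+\eta\le u$, and, for every last $i\ge2$,
$$a_i+\eta<z_i<a_i+a_1-\delta-\eta,\qquad v(F_i)+\eta<1,\qquad1+\eta-a_i<r\,v(F_i).\tag{7}$$
Let $a_h^+=a_h+\eta/n$ and $A=\{a_1^+,\dots,a_n^+\}$, so that $v(A)=1+\eta$. To *finish with* an item $w\in A$ means to disclose an item of size $w-\eta$ and end the input. The optimum is then 1, obtained from $A$ by replacing $w$ with the new item.

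**Instance 1** *Disclose the items of $A$. The algorithm cannot keep all of them.*

*(a) If it lacks at least two, finish with one of the missing items.*

*Otherwise it holds $H=A\setminus\{a_i^+\}$, where we may assume that $i$ is last, after relabelling equal items.*

*(b) If $i=1$, finish with $a_2^+$.*

*(c) If $i\ge2$, disclose $n$ copies of $z_i$, one at a time. If after one of these rounds the solution lacks an item $w\in H$, finish with $w$ at once. If this never happens, end the input after the last copy.*

**Proposition 1.** *If an $(r,u)$-trap exists, then every deterministic algorithm obtains less than $r$ times the optimum on Instance 1.*

*Proof.* All disclosed sizes lie in $(0,u]$.

In case (a), let $w$ and $w'$ be two missing items, and suppose that we finish with $w$. The items available to the algorithm have total size at most $1-w'<r$.

In case (b), the available items have total size $1+a_2-a_1>1$, and the new item is the smallest of them. The final value is thus at most $v(H)=1+\eta-a_1^+<r$.

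In case (c), suppose first that we finish with some $w\in H$. The available items belong to $(H\setminus\{w\})\cup\{z_i,w-\eta\}$. This set has value $1+z_i-a_i^+>1$, and each of its items has size at least $a_1-\eta$. By (7), each of its feasible subsets has value at most
$$1+z_i-a_i-a_1+\eta<1-\delta=r .$$
In all the situations so far, the optimum is 1.

Suppose finally that the algorithm keeps $H$ throughout. No copy of $z_i$ fits with $H$, so its value is $v(H)<1+\eta-a_i$. Replacing each item $a_h$ of $F_i$ by $a_h^+$ gives a set of disclosed items whose value lies between $v(F_i)$ and $v(F_i)+\eta<1$. The last inequality of (7) concludes the proof. □

Theorem 2 and Proposition 1 together prove Theorem 1.

## 3 The value of the best competitive ratio

We now determine when traps exist. Fix $k\ge1$ and $r\in(\frac k{k+1},1)$. Put $n=k+1$ and $K=1-n\delta>0$. Let $C$ be the cone of vectors $0\le x_1\le\dots\le x_n$ that satisfy (3), with $\le$ in place of $<$, for $2\le i<n$. Equality in (3) is the recurrence
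$$x_{i+1}=(i+1+\lambda)x_i+(i+1)x_1-X_i.\tag{8}$$
We define $n$ vectors, called *ladders*.

- Ladder 1 starts with $x_1=0$, $x_2=1$, and continues by (8).
- For $2\le l\le n$, ladder $l$ starts with $x_1=\dots=x_l=1$, and continues by (8).

All ladders belong to $C$, since (8) produces increasing entries and (3) holds on a constant positive prefix. To ladder $l$ we associate the point
$$(y_l,b_l)=\Bigl(\delta+K\frac{x_n}{X_n},\ \ \delta+K\frac{x_n+x_1}{X_n}\Bigr).$$
Let $\Gamma_k(r)$ be the polygonal line through $(y_1,b_1),\dots,(y_n,b_n)$, in this order. For $u>\frac1{k+1}$, define
$$\Phi_k(r,u)=\max_{(y,b)\in\Gamma_k(r)}\bigl(y+rk\min\{u,b\}\bigr),$$
$$\sigma_k(u)=\inf\Bigl\{r\in\bigl(\tfrac k{k+1},1\bigr):\Phi_k(r,u)>1\Bigr\},\qquad r_k=\sigma_k(1).$$
The maximum is attained at a vertex of the line or at a point with $b=u$, so $\Phi_k$ takes $O(k^2)$ arithmetic operations to evaluate. For instance, $\Phi_1(r,u)=r+r\min\{u,r\}$ and $r_1=t$.

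**Theorem 3.** *For every integer $k\ge1$ and every $u\in(\frac1{k+1},\frac1k]$,*
$$\rho(u)=\min\Bigl\{r_{k+1},\ \max\Bigl\{\frac{1-u}{ku},\ \sigma_k(u)\Bigr\}\Bigr\},$$
*and some deterministic algorithm attains this ratio.*

The proof rests on the fact that combinations of two consecutive ladders are the only vectors that matter.

**Lemma 6.** *Scale all ladders to have sum $K$. For every $x\in C$ with sum $K$, some convex combination $\bar x$ of two consecutive ladders has $\bar x_1=x_1$ and $\bar x_n\ge x_n$.*

*Proof.* The first entry is 0 in ladder 1 and $K/n$ in ladder $n$, and $x_1\in[0,K/n]$. So some convex combination $\bar x$ of two ladders $l$ and $l+1$ has $\bar x_1=x_1$. Its first $l$ entries equal $x_1$, and it satisfies (8) for $l<i<n$.

Let $D_i=\sum_{h\le i}(x_h-\bar x_h)$. Then $D_l\ge0$, $D_n=0$, and
$$D_{i+1}\le(i+1+\lambda)(D_i-D_{i-1})\qquad(l<i<n).$$
Suppose that $x_n>\bar x_n$, that is, $D_{n-1}<0$. The property "$D_i<0$ and $D_{i+1}\ge2D_i$" then holds for $i=n-1$. If it holds for some $i>l$, then, as $i+1+\lambda\ge4$,
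$$D_{i-1}\le D_i-\frac{D_{i+1}}{i+1+\lambda}\le\Bigl(1-\frac2{i+1+\lambda}\Bigr)D_i\le\frac{D_i}2<0 .$$
So it holds for $i-1$. We eventually get $D_l<0$, a contradiction. □

**Lemma 7.** *Let $u>\frac1{k+1}$. A weak $(r,u)$-trap of order $k+1$ exists if and only if $r>\sigma_k(u)$. For $u\ge1/k$, the condition $\Phi_k(r,u)>1$ is equivalent to $\max_l(y_l+rkb_l)>1$, and so $\sigma_k(u)=r_k$.*

*Proof.* A weak trap of order $n=k+1$ requires $r>\frac k{k+1}$. Condition $(T_n)$ reads
$$\delta+x_n+rk\min\{u,\ \delta+x_n+x_1\}>1 .$$
By Lemma 6, the existence of a weak trap thus implies $\Phi_k(r,u)>1$. Conversely, if $\Phi_k(r,u)>1$, then some $x\in C$ of sum $K$ satisfies $(T_n)$. Moving it slightly towards $(K/n,\dots,K/n)$ preserves $(T_n)$, makes $x_1$ positive and makes every inequality (3) strict. This yields a weak trap.

The set of $r$ admitting a weak trap is open, and weak traps persist when $r$ increases. This set is nonempty, by Lemma 1(b) for $k\ge2$ and by the formula for $\Phi_1$ for $k=1$. It is therefore $(\sigma_k(u),1)$.

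Finally, every point of $\Gamma_k(r)$ has $y>\delta$. For $u\ge1/k$ this gives $y+rku>1$, and the last claim follows. □

*Proof of Theorem 3.* No trap has order at most $k$, because (4) requires $u>1/n$. By Lemmas 1(a) and 7, a trap of order $k+1$ exists exactly when $r>\max\{\frac{1-u}{ku},\sigma_k(u)\}$.

For order $k+2$, condition (4) holds whenever $r>\frac{k+1}{k+2}$, since then $1-u<r<r(k+1)u$. Such a trap thus exists exactly when $r>r_{k+1}$, and Lemma 1(b) gives $r_{k+1}\le\frac{k+2}{k+3}$. A trap of higher order needs $r>\frac{k+2}{k+3}$, in which case one of order $k+2$ exists as well.

So traps exist exactly when $r$ exceeds the claimed value. This value lies in $[t,1)$, because the ratio $t$ is achievable. Theorem 1 concludes the proof. □

To describe the graph of $\rho$, let $\hat r_k$ be the infimum of the $r\in(\frac k{k+1},1)$ such that $(1+rk)\max_l y_l>1$. As in Lemma 7, this inequality holds exactly when some vector meets Definition 1 for weak traps with $(T_n)$ replaced by $(1+rk)a_n>1$. Hence it holds for all $r\in(\hat r_k,1)$. Put
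$$p_k=\frac1{1+kr_{k+1}},\qquad q_k=\frac1{1+k\hat r_k}.$$
We also use two identities, both equivalent to $k\gamma_k^2+(2-k)\gamma_k=1$:
$$(1+rk)(\delta+K)=1\quad\text{and}\quad K=\delta^2/r\qquad\text{when } r=\gamma_k.\tag{9}$$
The second one shows that $\gamma_k>\frac k{k+1}$.

**Corollary 1.** *We have $r_1=\hat r_1=t$, and $\gamma_k<r_k\le\hat r_k\le\frac{k+1}{k+2}<\gamma_{k+1}$ for $k\ge2$. For every $k\ge1$ there is $s_k\in[q_k,\frac1k)$ such that*
$$\rho(u)=\begin{cases}r_{k+1}&\text{if }\frac1{k+1}<u\le p_k,\\[2pt] \frac{1-u}{ku}&\text{if }p_k\le u\le q_k,\\[2pt] r_k&\text{if }s_k\le u\le\frac1k,\end{cases}$$
*and $r_k\le\rho(u)\le\hat r_k$ on $[q_k,s_k]$.*

*Proof.* For $k=1$ we have $\max_l y_l=r$, so $\hat r_1=t$. Let $k\ge2$. Every ladder has $x_2>0$, so $y_l\le b_l<\delta+K$. By (9), $\max_l(y_l+rkb_l)<1$ at $r=\gamma_k$, and continuity gives $r_k>\gamma_k$. The inequality $r_k\le\hat r_k$ follows from $b_l\ge y_l$. The bound $\hat r_k\le\frac{k+1}{k+2}$ follows from (5) and Lemma 6.

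Now let $k\ge1$ and $g=\frac{1-u}{ku}$. If $r>\max\{g,\hat r_k\}$, then both $u$ and some $y_l$ exceed $\frac1{1+rk}$, so $\Phi_k(r,u)>1$. Hence
$$r_k\le\sigma_k(u)\le\max\{g,\hat r_k\}.$$
As $\hat r_k<r_{k+1}$, Theorem 3 gives the first two cases, and $r_k\le\rho(u)\le\hat r_k$ on $[q_k,\frac1k]$.

By continuity, at $r=r_k$ some ladder satisfies $y_l+r_kkb_l=1$. Let $s_k=b_l$. From $\delta<y_l\le b_l$ we get $q_k\le\frac1{1+kr_k}\le s_k<\frac1k$. Let $u\ge s_k$, so that $g\le r_k$. The sizes $a_h=\delta+Kx_h/X_n$ given by this ladder satisfy the conditions of a weak trap with non-strict inequalities. If we keep these sizes and increase $r$, the inequalities become strict. Hence $\sigma_k(u)=r_k$. □

**Table 1.** Plateau heights and breakpoints, rounded to four decimals.

| $k$ | $\gamma_k$ | $r_k$ | $\gamma_{k+1}$ | $p_k$ | $q_k$ | $s_k$ |
|---|---|---|---|---|---|---|
| 1 | 0.6180 | 0.6180 | 0.7071 | 0.5813 | 0.6180 | 0.6180 |
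| 2 | 0.7071 | 0.7202 | 0.7676 | 0.3926 | 0.4085 | 0.4187 |
| 3 | 0.7676 | 0.7735 | 0.8090 | 0.2911 | 0.3009 | 0.3020 |
| 4 | 0.8090 | 0.8117 | 0.8385 | 0.2294 | 0.2354 | 0.2358 |

**Corollary 2.** *The numbers $r_2$ and $\hat r_2$ are the positive roots of $9r^3+r^2-4r-1$ and $6r^3+5r^2-4r-2$, respectively, and*
$$\rho(u)=\begin{cases}
r_3&\text{if }\frac13<u\le p_2,\\[2pt]
\frac{1-u}{2u}&\text{if }p_2\le u\le q_2,\\[2pt]
\frac{1+\sqrt{6u^2+9u+4}}{6u+3}&\text{if }q_2\le u\le s_2,\\[2pt]
r_2&\text{if }s_2\le u\le p_1,\\[2pt]
\frac{1-u}{u}&\text{if }p_1\le u\le t,\\[2pt]
t&\text{if }t\le u\le1 .
\end{cases}$$

*Proof.* For $k=2$ the ladders are $(0,1,2+\lambda)$, $(1,1,4+\lambda)$ and $(1,1,1)$. The first two give
$$y_1=b_1=\frac{3r^2+r-1}{3r+1},\qquad y_2=\frac{6r^2-1}{6r+1},\qquad b_2=\frac{9r^2-2r-1}{6r+1}.$$
The third point is below the second in both coordinates, so only the first segment matters. On it, $y=y_1-(b-b_1)/(3r)$. Thus $y$ decreases with $b$, while $y+2rb$ increases. It follows that $r_2$ solves $y_2+2rb_2=1$ and $\hat r_2$ solves $(1+2r)y_1=1$. These equations are the two cubics.

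Let $u\in[q_2,s_2]$ and $r=\sigma_2(u)\in[r_2,\hat r_2]$. Both $b_1$ and $b_2$ increase with $r$, so $b_1\le q_2\le u\le s_2\le b_2$. The maximum defining $\Phi_2$ is therefore attained at $b=u$, and $\Phi_2(r,u)=1$ becomes
$$(6u+3)r^2-2r-(1+u)=0 .$$
Since $y\le b=u$, we also have $1\le(1+2r)u$, that is, $r\ge\frac{1-u}{2u}$. This gives the third case. The others come from Corollary 1, with $q_1=s_1=t$. □

**Corollary 3.** *As $k\to\infty$, both $r_k$ and $\hat r_k$ equal $\gamma_k+k^{-4}+O(k^{-5})$.*

*Proof.* Let $k\ge3$, and let $x\in C$ have sum $K$. The constraint of index $k$, together with $\lambda\le2$, gives $x_k\ge\frac K{k+3}-x_1$. So $X_k\ge x_k+2x_1\ge\frac K{k+3}+x_1$, and
$$y_l\le b_l\le\delta+\Bigl(1-\frac1{k+3}\Bigr)K\qquad\text{for all }l.$$

For ladder 1, put $\tau_i=X_{i-1}/X_i$. Then $\tau_2=0$ and, by (8),
$$\tau_{i+1}=\frac1{(i+1+\lambda)(1-\tau_i)}.$$
Thus $\tau_3\le\frac14$ and $\tau_4\le\frac13$. For $i\ge4$, the bound $\tau_i\le\frac1{i-1}$ implies $\tau_{i+1}\le\frac{i-1}{i^2-4}\le\frac1i$. Hence $y_1\ge\delta+(1-\frac1k)K$.

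For $\tau\in\{\frac1{k+3},\frac1k\}$, the expression $(1+rk)(\delta+(1-\tau)K)$ increases on $(\frac k{k+1},1)$ and crosses 1 at some point $R(\tau)$. The two bounds above show that
$$R\bigl(\tfrac1{k+3}\bigr)\le r_k\le\hat r_k\le R\bigl(\tfrac1k\bigr).$$
The equation for $R=R(\tau)$ is $\psi(R)=\tau K$, where $\psi(r)=1-k(1-r)-\frac1{1+rk}$. We have $\psi'=k+O(1/k)$ on $[\frac12,1]$. By (9), $\psi(\gamma_k)=0$, and the value of $K$ at $\gamma_k$ is $K_0=k^{-2}+O(k^{-3})$. The mean value theorem gives
$$(R-\gamma_k)\bigl(k+O(1/k)\bigr)=\tau\bigl(K_0+(k+1)(R-\gamma_k)\bigr).$$
Therefore $R-\gamma_k=\tau K_0/(k+O(1))=k^{-4}+O(k^{-5})$ for both values of $\tau$. □

## 4 Conclusion and directions for future work

We have determined the best deterministic competitive ratio of the removable online unweighted knapsack problem for every known upper bound $u$ on the item sizes, which answers the question left open in [7]. The upper bound of [7] is exact on the left part of each hyperbolic arc $[p_k,q_k]$, and its lower bound is exact on the right part. On each plateau $r_k$ with $k\ge2$, neither is exact, and the lower bound is asymptotically much closer.

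Our algorithm needs $u$ in order to set its target ratio. It would be interesting to know how close to $\rho(u)$ one can come without this knowledge, in the adaptive model of [5]. Other natural questions are whether a criterion like Theorem 1 holds with a limited amount of recourse, and what the best randomized ratio is as a function of $u$.
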